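\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FT}{\mathbb{F}_T}
\newcommand{\Fn}{\widehat{\mathbb{F}}_{n,T}}
\newcommand{\toP}{\xrightarrow{\mathbb{P}}}
\newcommand{\toPs}{\xrightarrow{\mathbb{P}^*}}
\newcommand{\av}[1]{\langle #1\rangle_i}

\title{\bf A Short Proof of the Glivenko--Cantelli Theorems for Volatility Functionals of Pure-Jump Semimartingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Chen, Li, Xie and Yan (2026) estimate the volatility occupation measure of a price driven by a $\beta$-stable process, using $p$th absolute powers of returns over blocks of $k_n\asymp\Delta_n^{-\gamma}$ observations. We give a short, self-contained proof of their uniform approximation theorem and of their Glivenko--Cantelli theorems. One elementary deviation bound is applied twice, to the powers of the returns and to the oscillations of volatility between observations. The rest is bounded convergence. No rate is needed for the oscillations and no brackets are constructed. The proof also gives more. The H\"older assumption on volatility is removed, and the three lower bounds on $\gamma$ are replaced by $\gamma>p/\beta$, which is sharp for the uniform approximation. For bounded monotone test functions, every $\gamma\in(0,1)$ is allowed.
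\end{abstract}

\section{Introduction}
\label{sec:intro}

Integrated variance, the time that volatility spends below a given level, and the criteria used to fit volatility models are all of the form
\begin{equation}
\label{eq:ivf}
\int_0^T g(\sigma_s)\,ds,
\end{equation}
with $\sigma$ the unobserved spot volatility. The usual estimator replaces $\sigma$ by estimates computed on short blocks of returns. A Glivenko--Cantelli theorem asserts that this estimator is consistent uniformly over a class of test functions $g$.

For prices with a Brownian component, \citet{JP} and \citet{JR} treat continuous and smooth $g$, \citet{LTT13} treat indicators, and \citet{LZL} obtain uniformity over general classes by random bracketing. For pure-jump prices, power functions were studied by \citet{W} and \citet{TT11}, and exponentials by \citet{TT12}. \citet{YCL} develop inference for spot volatility in this setting, and \citet{KM} use related local power estimators of the scale of a locally stable diffusion.

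The results reproved here are those of \citet{CLXY}, henceforth CLXY. They show that block estimators approximate local averages of $\sigma^p$ uniformly over blocks, and deduce Glivenko--Cantelli theorems for monotone, Lipschitz-in-parameter and H\"older classes. They assume that $\sigma$ is locally $\kappa$-H\"older in $L^2$ and that the block size $k_n\asymp\Delta_n^{-\gamma}$ satisfies
\begin{equation}
\label{eq:old}
\max\Big\{\frac p\beta+(1-p)_+,\ \frac12,\ 1-(p\wedge1)\kappa\Big\}<\gamma<1 .
\end{equation}
Their argument controls three errors across blocks, arising from the drift, the stable noise and the movement of volatility. It then uses spatial localization, random brackets for the monotone class, and a finite cover for the parametric class.\footnote{This summary follows the main text of CLXY. Their proofs are in an online supplement that we have not seen. None of their results is used below.}

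We simplify both steps. In the first, the bias of a single return is bounded through the conditional expectation of one bounded variable, which measures the oscillation of $\sigma$ over that sampling interval. The deviation bound that handles the noise also lets us replace these conditional expectations by the realized oscillations. A c\`adl\`ag path oscillates appreciably on only a bounded number of sampling intervals, so all block averages of the oscillations are small at once. This removes the H\"older condition and the balancing of rates, and it treats $p\le1$ and $p>1$ together (Theorem~\ref{th:spot}).

In the second step, we move the supremum over $g$ inside the time integral. For the monotone class, one pathwise inequality replaces the bracketing argument, and no uniformity over blocks is needed (Theorem~\ref{th:mono}). Pointwise convergence and the other two classes are three instances of one bounded convergence lemma (Theorems~\ref{th:point}, \ref{th:lip} and~\ref{th:holder}). Theorems and corollaries are numbered as in CLXY, and each contains its counterpart there.

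The tools are classical. Freezing the volatility and subtracting conditional means is standard \citep{JP}. Lemma~\ref{lem:moment} is a known consequence of the weak-type inequality of \citet{GM}; see also \citet{RW}. Lemma~\ref{lem:dev} is a crude form of the truncation method of \citet{FN}, with a martingale exponential bound as in \citet{Fr}. We prove both in a few lines. Integrating consistency at fixed times follows \citet[Theorem~9.4.1]{JP} and \citet[Lemma~1]{LTT13}, and our inequality for the monotone class adapts Lemma~2(a) of the latter paper. Confining the estimates to a compact set is the spatial localization of \citet{LTT17}. Deriving uniformity from the oscillation of a class is in the spirit of \citet{BT}. Our contribution is the shorter route and the weaker conditions that it yields.

Section~\ref{sec:spot} sets out the model and the approximation theorem. Section~\ref{sec:func} states the results for integrated functionals, and Section~\ref{sec:concl} concludes. Complete proofs are in the Appendix.

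\section{Block estimation of spot volatility}
\label{sec:spot}

We write $\R_+\equiv(0,\infty)$. The arrows $\toP$ and $\toPs$ denote convergence in probability and in outer probability as $n\to\infty$.

\subsection{The model}

On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\PP)$ satisfying the usual conditions, let
\[
X_t=X_0+\int_0^t b_s\,ds+\int_0^t\sigma_{s-}\,dZ_s .
\]
Here $b$ is progressively measurable, and $\sigma$ is positive, adapted and c\`adl\`ag. The process $Z$ is adapted and c\`adl\`ag with $Z_0=0$, and for some $\beta\in(1,2)$,
\[
\E\big[e^{iu(Z_t-Z_s)}\mid\mathcal F_s\big]=\exp\big(-\tfrac12(t-s)|u|^\beta\big),\qquad s\le t,\ u\in\R .
\]
The dependence between $(b,\sigma)$ and $Z$ is unrestricted. We keep only part~(i) of Assumption~1 of CLXY.

\begin{assumption}
\label{as:1}
There are stopping times $T_m\uparrow\infty$ and constants $K_m$ such that $|b_t|+\sigma_t+\sigma_t^{-1}\le K_m$ for $t\in[0,T_m]$.
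\end{assumption}

The price is observed at the times $t_j\equiv j\Delta_n$ in $[0,T]$, where $T$ is fixed and $\Delta_n\to0$. Put $\Delta_j^nX\equiv X_{t_j}-X_{t_{j-1}}$. Throughout, $p\in(0,\beta)$ is fixed and the integers $k_n$ satisfy $k_n\asymp\Delta_n^{-\gamma}$ with $\gamma\in(0,1)$. Block $i$ is the interval $[ik_n\Delta_n,(i+1)k_n\Delta_n)$, for $i\in\mathcal I_n\equiv\{0,\dots,\lfloor T/(k_n\Delta_n)\rfloor-1\}$.

\subsection{Uniform approximation of local averages}

With $c_\beta(p)\equiv\E|Z_1|^p$, the block estimator and its target are
\[
\widehat\sigma^p_{n,i}\equiv\frac{1}{c_\beta(p)k_n\Delta_n^{p/\beta}}\sum_{j=1}^{k_n}|\Delta^n_{ik_n+j}X|^p,
\qquad
\bar\sigma^p_{n,i}\equiv\frac1{k_n\Delta_n}\int_{ik_n\Delta_n}^{(i+1)k_n\Delta_n}\sigma_s^p\,ds .
\]

\begin{theorem}
\label{th:spot}
Let Assumption~\ref{as:1} hold.
\begin{enumerate}
\item[(i)] For every nonrandom sequence $i_n\in\mathcal I_n$, $\widehat\sigma^p_{n,i_n}-\bar\sigma^p_{n,i_n}\toP0$.
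\item[(ii)] If $\gamma>p/\beta$, then $\max_{i\in\mathcal I_n}|\widehat\sigma^p_{n,i}-\bar\sigma^p_{n,i}|\toP0$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:old} implies $\gamma>p/\beta$, and the gap can be wide. At the values $\beta=1.90$ and $p=0.61$ that CLXY use for Bitcoin, with $\kappa=1/2$, the lower bound falls from about $0.71$ to about $0.32$.

The new threshold has a simple meaning. The largest of the normalized powers $|\Delta_j^nX|^p/\Delta_n^{p/\beta}$ is of order $\Delta_n^{-p/\beta}$, and a block must be long enough to absorb it. Proposition~\ref{pr:sharp} below shows that this is necessary.

\section{Uniform consistency for integrated functionals}
\label{sec:func}

Set $\widehat\sigma_{n,t}\equiv(\widehat\sigma^p_{n,i})^{1/p}$ for $t$ in block $i$, and continue the last value up to time $T$.\footnote{Test functions are defined on $\R_+$, so we set $\widehat\sigma_{n,t}\equiv1$ on any block whose estimate is zero. When $\gamma>p/\beta$, the proof of Lemma~\ref{lem:transfer} shows that such a block exists with probability tending to zero.} The occupation measure and its estimator act on a test function $f$ by
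\[
\FT f\equiv\int_0^Tf(\sigma_t)\,dt,\qquad \Fn f\equiv\int_0^Tf(\widehat\sigma_{n,t})\,dt .
\]

\subsection{Pointwise convergence for random test functions}

\begin{assumption}
\label{as:2}
The map $f:\Omega\times\R_+\to\R$ is jointly measurable. (i) For almost every $t\in[0,T]$, $f(\omega,\cdot)$ is almost surely continuous at $\sigma_t(\omega)$. (ii) $f$ is bounded on $\Omega\times\mathcal K$ for each compact $\mathcal K\subset\R_+$.
\end{assumption}

\begin{theorem}
\label{th:point}
If Assumptions~\ref{as:1} and~\ref{as:2} hold and $\gamma>p/\beta$, then $\Fn f\toP\FT f$.
\end{theorem}

CLXY need random test functions for their brackets. Here Theorem~\ref{th:point} is a by-product, and none of the uniform results depends on it.

\subsection{Uniform convergence over bounded monotone functions}

Let $\mathcal G_M$ consist of all monotone $g:\R_+\to[0,1]$. For $x\in\R$, define the occupation times
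\[
F_T(x)\equiv\int_0^T\mathbf 1_{\{\sigma_t\le x\}}\,dt,\qquad
\widehat F_{n,T}(x)\equiv\int_0^T\mathbf 1_{\{\widehat\sigma_{n,t}\le x\}}\,dt .
\]

\begin{theorem}
\label{th:mono}
Let Assumption~\ref{as:1} hold and let $F_T$ be almost surely continuous. Then, for every $\gamma\in(0,1)$,
\[
\sup_{g\in\mathcal G_M}\big|\Fn g-\FT g\big|\toPs0 .
\]
\end{theorem}

A badly estimated block changes the integral of a $[0,1]$-valued function by no more than the time it covers. This is why no lower bound on $\gamma$ appears.

For $\alpha\in(0,1)$, let $Q_T(\alpha)\equiv\inf\{x:F_T(x)\ge\alpha T\}$, and define $\widehat Q_{n,T}(\alpha)$ from $\widehat F_{n,T}$ in the same way.

\begin{corollary}
\label{cor:time}
Under the conditions of Theorem~\ref{th:mono}, $\sup_x|\widehat F_{n,T}(x)-F_T(x)|\toP0$.
\end{corollary}

\begin{corollary}
\label{cor:quant}
Under the same conditions, $\widehat Q_{n,T}(\alpha)\toP Q_T(\alpha)$ at every $\alpha\in(0,1)$ where $Q_T$ is almost surely continuous.
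\end{corollary}

\subsection{Uniform convergence over Lipschitz-in-parameter functions}

Let $Y$ be an $\R^q$-valued c\`adl\`ag process. Set $Y_{n,t}\equiv Y_{ik_n\Delta_n}$ on block $i$, again continuing the last value up to $T$. For a compact $\Theta\subset\R^d$, consider functions $g_\theta$, $\theta\in\Theta$, on $S\equiv\R_+\times\R^q$, and put
\[
M(\theta)\equiv\int_0^Tg_\theta(\sigma_t,Y_t)\,dt,\qquad
M_n(\theta)\equiv\int_0^Tg_\theta(\widehat\sigma_{n,t},Y_{n,t})\,dt .
\]
In the class $\mathcal G_L$ of CLXY, each $g_\theta$ is continuous, and $|g_\theta(v)-g_{\theta'}(v)|\le L_{\mathcal K}\|\theta-\theta'\|$ for $v$ in any compact $\mathcal K\subset S$. The map $(v,\theta)\mapsto g_\theta(v)$ is then jointly continuous, which is all that we use.

\begin{theorem}
\label{th:lip}
Let Assumption~\ref{as:1} hold and $\gamma>p/\beta$. If $(v,\theta)\mapsto g_\theta(v)$ is continuous on $S\times\Theta$, then
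\[
\sup_{\theta\in\Theta}|M_n(\theta)-M(\theta)|\toPs0 .
\]
\end{theorem}

\begin{theorem}
\label{th:argmax}
Suppose in addition that $\sup_{\|\theta-\theta_0\|\ge\epsilon}M(\theta)<M(\theta_0)$ almost surely for each $\epsilon>0$, where $\theta_0\in\Theta$ may be random. If $M_n(\widehat\theta_n)\ge M_n(\theta_0)-o_p(1)$, then $\widehat\theta_n\toPs\theta_0$.
\end{theorem}

\subsection{Uniform convergence over H\"older functions}

Let $\mathcal G_H$ be a class of functions on $\R_+$ such that, for each compact $\mathcal K\subset\R_+$, some constants $L_{\mathcal K}>0$ and $\alpha_{\mathcal K}\in(0,1]$ satisfy
\[
|g(x)-g(x')|\le L_{\mathcal K}|x-x'|^{\alpha_{\mathcal K}},\qquad x,x'\in\mathcal K,\ g\in\mathcal G_H .
\]

\begin{theorem}
\label{th:holder}
If Assumption~\ref{as:1} holds and $\gamma>p/\beta$, then
\[
\sup_{g\in\mathcal G_H}\big|\Fn g-\FT g\big|\toPs0 .
\]
\end{theorem}

These test functions may grow arbitrarily fast, so one bad block can ruin the estimate. The threshold $p/\beta$ therefore cannot be lowered in Theorems~\ref{th:point}, \ref{th:lip} and~\ref{th:holder} either.

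\begin{proposition}
\label{pr:sharp}
Let $b\equiv0$ and $\sigma\equiv1$. If $\gamma\le p/\beta$, the conclusion of Theorem~\ref{th:spot}(ii) fails. If $\gamma<p/\beta$ and $g(x)=e^x$, then $\Fn g\toP\infty$.
\end{proposition}

\section{Concluding remarks}
\label{sec:concl}

The consistency theory of CLXY follows from a moment bound for one return, a deviation bound for one block, and the c\`adl\`ag property of volatility. The only restriction on the block size comes from the largest return in the sample. Our argument gives no rate of convergence. A rate or a central limit theorem would call for quantitative regularity of $\sigma$, and that is where a H\"older condition belongs.

\appendix
\section{Proofs}

\subsection{Two elementary bounds}

\begin{lemma}
\label{lem:moment}
Let $H$ be bounded and predictable, $0<\rho<\beta$ and $s<t$. There is a constant $C$, depending only on $\rho$ and $\beta$, such that
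\[
\E\Big[\Big|\int_s^tH_v\,dZ_v\Big|^\rho\Bigm|\mathcal F_s\Big]\le CA^{\rho/\beta},
\qquad A\equiv\E\Big[\int_s^t|H_v|^\beta\,dv\Bigm|\mathcal F_s\Big].
\]
\end{lemma}

\begin{proof}
The L\'evy measure $\nu$ of $Z$ is symmetric, and $\int(1-\cos hz)\,\nu(dz)=|h|^\beta/2$. Hence
\[
\int\big[\cos(y+hz)-\cos y+hz\sin y\big]\,\nu(dz)=-\tfrac12|h|^\beta\cos y .
\]
Let $N_t\equiv\int_s^tH_v\,dZ_v$ and $u>0$. By It\^o's formula,
\[
\cos(uN_t)+\tfrac12u^\beta\int_s^t|H_v|^\beta\cos(uN_v)\,dv,\qquad t\ge s,
\]
is a local martingale. It is bounded on bounded intervals, so it is a martingale. Therefore $\E[1-\cos(uN_t)\mid\mathcal F_s]\le2\wedge(u^\beta A)$. Integrate this against $u^{-1-\rho}\,du$ over $\R_+$. By Tonelli's theorem and scaling, the left side becomes $C_1\E[|N_t|^\rho\mid\mathcal F_s]$ and the right side becomes $C_2A^{\rho/\beta}$. Both constants are positive and finite because $0<\rho<\beta<2$.
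\end{proof}

\begin{lemma}
\label{lem:dev}
Let $1<a<r$, $B\ge1$ and $0<\epsilon<1$. Let $U_1,\dots,U_k\ge0$ be adapted to a filtration, with $\E_{j-1}$ denoting conditional expectation at stage $j-1$. If $\E_{j-1}U_j^r\le B$ for all $j$, then
\[
\PP\Big(\Big|\sum_{j=1}^k(U_j-\E_{j-1}U_j)\Big|>\epsilon k\Big)\le Ck^{1-a},
\]
where $C$ depends only on $a,r,B$ and $\epsilon$.
\end{lemma}

\begin{proof}
We may assume that $k$ is large. Truncate at $L\equiv k^{a/r}$, and put $d_j\equiv U_j\wedge L-\E_{j-1}[U_j\wedge L]$. Then
\[
\PP\big(\max_jU_j>L\big)\le Bk^{1-a},\qquad \E_{j-1}(U_j-L)_+\le BL^{1-r}\le\epsilon/2 .
\]
So it suffices to bound $\PP(|\sum_jd_j|>\epsilon k/2)$. We have $|d_j|\le L$ and $\E_{j-1}d_j^2\le L\,\E_{j-1}U_j\le BL$. Take $\lambda\equiv\epsilon/(4BL)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E_{j-1}e^{\pm\lambda d_j}\le1+\lambda^2BL\le e^{\lambda\epsilon/4}.
\]
Iterating this bound and using Markov's inequality,
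\[
\PP\Big(\Big|\sum_jd_j\Big|>\frac{\epsilon k}2\Big)\le2e^{-\lambda\epsilon k/4}=2\exp\Big(-\frac{\epsilon^2k^{1-a/r}}{16B}\Big),
\]
which decays faster than any power of $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:spot}}

Clipping $b$ and $\sigma$ at $\pm K_m$ changes nothing on $[0,T]$ on the event $\{T_m>T\}$, whose probability tends to one. We may thus assume that $|b|\le K$ and $\sigma\le K$ for a constant $K$. Below, $C$ and $C_\epsilon$ are constants that do not depend on $n,i,j$. For a sequence $(U_j)$, write
\[
\widetilde U_j\equiv\E[U_j\mid\mathcal F_{t_{j-1}}],\qquad \av{U}\equiv\frac1{k_n}\sum_{j=1}^{k_n}U_{ik_n+j}.
\]
The proof uses two sequences,
\[
\xi_j\equiv\frac{|\Delta_n^{-1/\beta}\Delta_j^nX|^p}{c_\beta(p)},\qquad
w_j\equiv\Delta_n^{\beta-1}+\frac1{\Delta_n}\int_{t_{j-1}}^{t_j}|\sigma_s-\sigma_{t_{j-1}}|^\beta\,ds .
\]
Note that $\widehat\sigma^p_{n,i}=\av{\xi}$ and $0\le w_j\le C$.

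\medskip\noindent\emph{Step 1: one return.} Write
\[
\Delta_n^{-1/\beta}\Delta_j^nX=\sigma_{t_{j-1}}\zeta_j+R_j,\qquad \zeta_j\equiv\Delta_n^{-1/\beta}(Z_{t_j}-Z_{t_{j-1}}).
\]
The variable $\zeta_j$ has the law of $Z_1$ and is independent of $\mathcal F_{t_{j-1}}$. The drift contributes at most $K(\Delta_n^{\beta-1})^{1/\beta}$ to $|R_j|$. Applying Lemma~\ref{lem:moment} with $H_s=\sigma_{s-}-\sigma_{t_{j-1}}$ on $(t_{j-1},t_j]$, we get, for each $\rho\in(0,\beta)$,
\begin{equation}
\label{eq:R}
\E\big[|R_j|^\rho\mid\mathcal F_{t_{j-1}}\big]\le C\widetilde w_j^{\,\rho/\beta}\le C .
\end{equation}

For each $\epsilon>0$,
\begin{equation}
\label{eq:elem}
\big||x+y|^p-|x|^p\big|\le\epsilon|x|^p+C_\epsilon|y|^p,\qquad x,y\in\R .
\end{equation}
Indeed, for small $\delta$ the left side is at most $\epsilon|x|^p$ when $|y|\le\delta|x|$, and otherwise it is at most $(1+1/\delta)^p|y|^p$. Use \eqref{eq:elem} once with $(x,y)=(\sigma_{t_{j-1}}\zeta_j,R_j)$ and once with $(x,y)=(\sigma_{t_{j-1}},\sigma_s-\sigma_{t_{j-1}})$. By \eqref{eq:R} and Jensen's inequality, respectively,
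\begin{align*}
\big|\widetilde\xi_j-\sigma^p_{t_{j-1}}\big|&\le\epsilon K^p+C_\epsilon\widetilde w_j^{\,p/\beta},\\
\Big|\frac1{\Delta_n}\int_{t_{j-1}}^{t_j}\sigma_s^p\,ds-\sigma^p_{t_{j-1}}\Big|&\le\epsilon K^p+C_\epsilon w_j^{p/\beta}.
\end{align*}
Averaging over block $i$, with Jensen's inequality again, gives
\begin{equation}
\label{eq:key}
\big|\widehat\sigma^p_{n,i}-\bar\sigma^p_{n,i}\big|\le\big|\av{\xi-\widetilde\xi}\big|+2\epsilon K^p+C_\epsilon\big(\av{\widetilde w}^{p/\beta}+\av{w}^{p/\beta}\big).
\end{equation}

\medskip\noindent\emph{Step 2: the deviation bound, twice.} Let $\mathcal J_n\equiv\{i_n\}$ in part (i) and $\mathcal J_n\equiv\mathcal I_n$ in part (ii). Choose $1<a<r<\beta/p$, with $a>1/\gamma$ in part (ii). This is the only use of the condition $\gamma>p/\beta$. In both cases $|\mathcal J_n|k_n^{1-a}\to0$, because $k_n\to\infty$ and $|\mathcal I_n|k_n^{1-a}\le C\Delta_n^{a\gamma-1}$.

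The conditional $r$th moments of $\xi_j$ are bounded, by \eqref{eq:R} with $\rho=rp$, and so are those of $w_j$. Lemma~\ref{lem:dev} and a union bound over $\mathcal J_n$ yield
\begin{equation}
\label{eq:twice}
\max_{i\in\mathcal J_n}\big|\av{\xi-\widetilde\xi}\big|\toP0,\qquad
\max_{i\in\mathcal J_n}\big|\av{w-\widetilde w}\big|\toP0 .
\end{equation}

\medskip\noindent\emph{Step 3: the path of volatility.} Fix a path and $\eta>0$. As $\sigma$ is c\`adl\`ag, $[0,T)$ splits into finitely many intervals of the form $[s,s')$, say $N$ of them, on each of which $\sigma$ oscillates by at most $\eta$ \citep[Section~12, Lemma~1]{B}. Whatever $n$ is, at most $N$ sampling intervals $[t_{j-1},t_j)$ meet more than one piece. Hence
\[
\max_{i\in\mathcal I_n}\av{w}\le\Delta_n^{\beta-1}+\eta^\beta+NK^\beta/k_n .
\]
Letting $n\to\infty$ and then $\eta\to0$ shows that $\max_{i\in\mathcal I_n}\av{w}\to0$ on every path. By \eqref{eq:twice}, $\max_{i\in\mathcal J_n}\av{\widetilde w}\toP0$ as well. So the maximum of \eqref{eq:key} over $\mathcal J_n$ is at most $2\epsilon K^p+o_p(1)$, and $\epsilon$ is arbitrary. \qed

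\subsection{From blocks to time integrals}

Put $V_t\equiv(\sigma_t,Y_t)$ and $\widehat V_{n,t}\equiv(\widehat\sigma_{n,t},Y_{n,t})$, taking $Y\equiv0$ when there is no state process.

\begin{lemma}
\label{lem:transfer}
Let Assumption~\ref{as:1} hold.
\begin{enumerate}
\item[(i)] For almost every $t\in[0,T]$, $\widehat V_{n,t}\toP V_t$.
\item[(ii)] Let $D:\Omega\times S\times S\to[0,\infty)$ be measurable, with $D(v,v)=0$, and bounded on $\Omega\times\mathcal K\times\mathcal K$ for each compact $\mathcal K\subset S$. Suppose that for almost every $t$, $D(\cdot,V_t)$ is almost surely continuous at $V_t$. If $\gamma>p/\beta$, then
\[
\int_0^TD(\widehat V_{n,t},V_t)\,dt\toP0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each path of $V$ has countably many jumps. By Fubini's theorem, for almost every $t\in(0,T)$, $V$ is almost surely continuous at $t$. For large $n$ such a $t$ lies in a block $i_n$, and these blocks shrink to $t$. Thus $\bar\sigma^p_{n,i_n}\to\sigma_t^p>0$ and $Y_{n,t}\to Y_t$ almost surely. Now apply Theorem~\ref{th:spot}(i).

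(ii) Let $\Omega_m$ be the event that $V$ stays in $[2/m,m/2]\times[-m,m]^q$ on $[0,T]$. Then $\PP(\Omega_m)\to1$, by Assumption~\ref{as:1} and because c\`adl\`ag paths are bounded on $[0,T]$. On $\Omega_m$, every $\bar\sigma^p_{n,i}$ lies in $[(2/m)^p,(m/2)^p]$. Let $\Omega_{n,m}\subseteq\Omega_m$ be the event that, in addition, every $\widehat\sigma^p_{n,i}$ lies in $[m^{-p},m^p]$. Theorem~\ref{th:spot}(ii) gives $\PP(\Omega_m\setminus\Omega_{n,m})\to0$ for each $m$.

On $\Omega_{n,m}$, both $V$ and $\widehat V_n$ stay in $[1/m,m]\times[-m,m]^q$, so the integrand is bounded by a constant depending only on $m$. By (i), applied along almost surely convergent subsequences, the integrand tends to zero in probability for almost every $t$. Bounded convergence gives
\[
\E\Big[\mathbf 1_{\Omega_{n,m}}\int_0^TD(\widehat V_{n,t},V_t)\,dt\Big]\to0 .
\]
Let $m\to\infty$ to conclude.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:point}, \ref{th:lip} and~\ref{th:holder}}

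In each case the error, or its supremum over the class, is at most the random variable $\int_0^TD(\widehat V_{n,t},V_t)\,dt$ for the function $D$ below. It remains only to check the conditions of Lemma~\ref{lem:transfer}(ii). Write $v=(x,y)$ and $v'=(x',y')$.

For Theorem~\ref{th:point}, take $D(v,v')\equiv|f(x)-f(x')|$. The conditions are those of Assumption~\ref{as:2}.

For Theorem~\ref{th:lip}, take $D(v,v')\equiv\max_{\theta\in\Theta}|g_\theta(v)-g_\theta(v')|$. This function is continuous, since $\Theta$ is compact.

For Theorem~\ref{th:holder}, take $D(v,v')\equiv\sup_{g\in\mathcal G_H}|g(x)-g(x')|$. This function is lower semicontinuous, hence Borel, and it is at most $L_{\mathcal K}|x-x'|^{\alpha_{\mathcal K}}$ for $x,x'\in\mathcal K$. \qed

\subsection{Proof of Theorem~\ref{th:mono}}

For $\delta>0$, let $\phi(\delta)\equiv\sup_{z\in\R}[F_T(z+\delta)-F_T(z-\delta)]$. This is a random variable, since rational $z$ suffice. A bounded, monotone, continuous function is uniformly continuous, so $\phi(\delta)\to0$ almost surely as $\delta\to0$.

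Any $g\in\mathcal G_M$ can be written as $g=\int_0^1\mathbf 1_{\{g>u\}}\,du$, and each set $\{g>u\}$ is the intersection of $\R_+$ with a half-line. If exactly one of $\sigma_t$ and $\widehat\sigma_{n,t}$ lies in a half-line with endpoint $z$, then $z$ lies between them. In that case $|\sigma_t-z|<\delta$ or $|\widehat\sigma_{n,t}-\sigma_t|\ge\delta$. The first alternative occupies at most $\phi(\delta)$ units of time. Integrating over $t$ and $u$,
\begin{equation}
\label{eq:mono}
\sup_{g\in\mathcal G_M}\big|\Fn g-\FT g\big|\le\phi(\delta)+\int_0^T\mathbf 1_{\{|\widehat\sigma_{n,t}-\sigma_t|\ge\delta\}}\,dt .
\end{equation}
The last term has expectation tending to zero, by Lemma~\ref{lem:transfer}(i) and bounded convergence. The right side is measurable, so letting $n\to\infty$ and then $\delta\to0$ proves the theorem. \qed

\begin{remark}
For Theorem~\ref{th:mono} alone, Lemma~\ref{lem:dev} and Theorem~\ref{th:spot} can be skipped. Localize as before, and fix a time $t<T$ at which $\sigma$ is almost surely continuous. Let $[\tau,\tau')$ be the block containing $t$, and write $\Delta_n^{-1/\beta}\Delta_j^nX=\sigma_\tau\zeta_j+R_j'$ on this block. Lemma~\ref{lem:moment} and bounded convergence give
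\[
\max_j\E|R_j'|^p\le C\Big(\Delta_n^{\beta-1}+\E\sup_{\tau\le s<\tau'}|\sigma_s-\sigma_\tau|^\beta\Big)^{p/\beta}\to0 .
\]
Then \eqref{eq:elem} and the weak law of large numbers for the i.i.d.\ variables $|\zeta_j|^p$ give $\widehat\sigma_{n,t}\toP\sigma_t$, which is all that \eqref{eq:mono} requires.
\end{remark}

\subsection{Proofs of the remaining statements}

\begin{proof}[Proof of Corollaries~\ref{cor:time} and~\ref{cor:quant}]
Take $g=\mathbf 1_{(0,x]}$ in Theorem~\ref{th:mono}. The supremum over $x$ is measurable by right-continuity, which proves Corollary~\ref{cor:time}. If this supremum is at most $\eta T$, with $\eta<\alpha\wedge(1-\alpha)$, then $Q_T(\alpha-\eta)\le\widehat Q_{n,T}(\alpha)\le Q_T(\alpha+\eta)$. Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:argmax}]
This is the usual argument \citep[Theorem~5.7]{vdV}. Since $M$ is continuous, its unique maximizer $\theta_0$ is measurable, and so is the almost surely positive gap $G\equiv M(\theta_0)-\sup_{\|\theta-\theta_0\|>\epsilon}M(\theta)$. On the event $\|\widehat\theta_n-\theta_0\|>\epsilon$,
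\[
G\le M(\theta_0)-M(\widehat\theta_n)\le2\sup_\theta|M_n(\theta)-M(\theta)|+o_p(1).
\]
By Theorem~\ref{th:lip}, the outer probability of this event tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:sharp}]
As $x\to\infty$, $x^\beta\PP(|Z_1|>x)$ has a positive finite limit \citep[Property~1.2.15]{ST}. So the $\xi_j$, which are now i.i.d., satisfy $\PP(\xi_j>x)\ge cx^{-\beta/p}$ for $x\ge1$ and some $c>0$. For large $n$ the blocks contain at least $T/(2\Delta_n)$ returns. Hence, for some $c'>0$ and all $x\ge1$,
\[
\PP\big(\max_i\widehat\sigma^p_{n,i}\le x\big)\le\PP\big(\max_j\xi_j\le xk_n\big)\le\exp\big(-c'x^{-\beta/p}\Delta_n^{\gamma\beta/p-1}\big).
\]
If $\gamma\le p/\beta$ and $x=2$, the right side stays away from one, whereas $\bar\sigma^p_{n,i}=1$. This proves the first claim. If $\gamma<p/\beta$, take $x=\Delta_n^{-\eta}$ with $0<\eta<p/\beta-\gamma$. The right side then tends to zero. So, with probability tending to one, $\Fn g\ge k_n\Delta_n\exp(\Delta_n^{-\eta/p})$, and this lower bound diverges.
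\end{proof}

\end{document}
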